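# Optimal Sample Complexity for Generalized Sinkhorn Distance-Regularized Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) with a generalized Sinkhorn distance uses two kinds of samples: data from the nominal distribution and draws from a reference measure. For nonconvex, possibly unbounded losses, the nested SGD of Yang, Zhou and Lu finds an $\varepsilon$-stationary point with $\mathcal O(\varepsilon^{-4})$ nominal and $\mathcal O(\varepsilon^{-8})$ reference samples. Under the same assumptions, we reduce these counts to $\mathcal O(\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-3})$, with no dependence on the dimension and no $\log(1/\varepsilon)$ factor. We prove that the first exponent is optimal for all algorithms and the second for one-pass algorithms. The key result is statistical: the worst-case distribution computed from $n$ data points converges in total variation at rate $n^{-1/2}$, uniformly over all losses of bounded variance. The amount of data needed therefore does not depend on the model class, its smoothness, or the number of iterations.

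**Keywords:** Distributionally Robust Optimization; Sinkhorn Distance; Uniform Convergence; Variance Reduction; Lower Bounds.

## 1 Introduction

A model fitted to one distribution is often deployed on another. DRO guards against this by minimizing the expected loss under an adversarial distribution, which is penalized for moving away from a nominal distribution $\mathbb P$. The Sinkhorn distance is a convenient penalty because it lets the adversary leave the support of $\mathbb P$ and still has a tractable dual (Wang et al., 2021).

Yang, Zhou and Lu (2025) replaced the entropy in this distance by an $f$-divergence. Their dual problem has one scalar variable for each data point $\zeta\sim\mathbb P$, and this variable minimizes an expectation over a reference sample $\xi\sim\nu$. Their main theorem shows that nested SGD needs $\mathcal O(\varepsilon^{-4})$ iterations. Each iteration consumes a new data point and $\mathcal O(\varepsilon^{-4})$ reference samples.

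Data must be collected, whereas reference samples can be simulated, so we count them separately. The table lists representative methods for nested problems. Even under more restrictive assumptions, they use at least $\varepsilon^{-3}$ data points.

| Method | Setting | Nominal | Reference |
|---|---|---|---|
| Yang et al. (2025) | smooth $f^*$ | $\mathcal O(\varepsilon^{-4})$ | $\mathcal O(\varepsilon^{-8})$ |
| Wang et al. (2024) | KL divergence | $\tilde{\mathcal O}(\varepsilon^{-4})$ | $\tilde{\mathcal O}(\varepsilon^{-4})$ |
| Hu et al. (2020) | smooth function of a conditional mean | $\mathcal O(\varepsilon^{-3})$ | $\mathcal O(\varepsilon^{-5})$ |
| He and Kasiviswanathan (2023) | as above, with higher-order smoothness | $\mathcal O(\varepsilon^{-3})$ | $\mathcal O(\varepsilon^{-3.5})$ |
| **This paper** | smooth $f^*$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-3})$ |

We show that the whole optimization needs the same order of data as estimating one gradient at one point. The reason is that all data points share the reference measure, and they interact with the loss only through the transport cost.

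### 1.1 Summary of Contributions

- We prove that empirical worst-case distributions converge in total variation at rate $n^{-1/2}$, uniformly over all losses of bounded variance (Theorem 2). Empirical gradients therefore converge at this rate uniformly on $\mathbf R^d$. Only second moments are used, and the inner problem need not be strongly convex.
- We give a single-loop algorithm that uses $\mathcal O(\varepsilon^{-2})$ nominal samples, $\mathcal O(\varepsilon^{-2})$ iterations, and $\mathcal O(\varepsilon^{-3})$ reference samples and loss evaluations (Theorem 5).
- We prove lower bounds with the same exponents for both kinds of samples (Theorem 6).

## 2 Related Work

***Sinkhorn DRO.*** Wang et al. (2021) treat convex losses by multilevel Monte Carlo. Wang et al. (2024) obtain a nonconvex rate for a related KL-regularized problem, and Wang (2025) develops methods based on iterative sampling. Contextual bilevel optimization (Hu et al., 2023) attains $\tilde{\mathcal O}(\varepsilon^{-4})$ when the inner problem is strongly convex. Our problem, our assumptions and the monotonicity identity (5) come from Yang et al. (2025).

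***Statistical Guarantees.*** Dimension-free rates for regularized transport between two fixed marginals are known for the entropy (Rigollet and Stromme, 2025) and for other divergences (González-Sanz et al., 2025; Yang and Zhang, 2025). These are the closest precedents of Theorem 2. Here the second marginal is chosen adversarially for a loss that may depend on the sample. DRO generalization bounds such as those of Birrell and Shen (2026) control objective values through the complexity of the loss class. Our proof uses Gaussian comparison as in vector contraction inequalities (Bartlett and Mendelson, 2002; Maurer, 2016), which Foster et al. (2018) applied to gradients.

***Algorithms and Lower Bounds.*** Our gradient estimator is that of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). For $f$-divergence DRO, which has a single dual variable, Jin et al. (2021) rescale that variable and optimize it jointly with the model. Chen et al. (2023) and Reisizadeh et al. (2023) reach $\mathcal O(\varepsilon^{-3})$ under the resulting generalized smoothness. We apply these ideas to $n$ dual variables, with bounds independent of $n$. Our reference-sample lower bound adapts the chain, smoothed indicator and soft projection of Carmon et al. (2020) and Arjevani et al. (2023).

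## 3 Notations

The sample space $\Omega$ is standard Borel, and all given functions are jointly measurable. We write $\mathbb E_\xi$ for expectation under $\nu$, $\|\cdot\|_1$ for the $L^1(\nu)$ norm, and $\|\cdot\|_\infty$ for the supremum norm. The symbols $C,C_i,c_0$ denote positive universal constants, and $C$ may change between lines. A random point $\hat x$ is *$\varepsilon$-stationary* if $\mathbb E\|\nabla F(\hat x)\|^2\le\varepsilon^2$. Auxiliary symbols in an appendix are local to it.

## 4 Regularized Nonconvex DRO with Generalized Sinkhorn Distance

### 4.1 Problem Formulation

Fix $\lambda,\beta>0$, probability measures $\mathbb P$ and $\nu$, and a $\mathbb P\otimes\nu$-integrable cost $c$. Let $f$ be convex on $[0,\infty)$ with $f(1)=0$. The generalized Sinkhorn distance $W_\beta(\mathbb P,\mathbb Q)$ is the infimum of $\mathbb E_\pi c+\beta D_f(\pi\,|\,\mathbb P\otimes\nu)$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. Yang et al. (2025) show that $\sup_{\mathbb Q}\{\mathbb E_{\mathbb Q}\ell(x;\xi)-\lambda W_\beta(\mathbb P,\mathbb Q)\}$ equals

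$$F(x)=\mathbb E_{\zeta\sim\mathbb P}\Big[\min_{\eta\in\mathbf R}\mathcal L_\zeta(x,\eta)\Big],\qquad \mathcal L_\zeta(x,\eta)=\eta+\lambda\beta\,\mathbb E_\xi f^*\Big(\frac{\ell(x;\xi)-\lambda c(\zeta,\xi)-\eta}{\lambda\beta}\Big),\tag{1}$$

where $f^*(y)=\sup_{r\ge0}\{ry-f(r)\}$. We seek a stationary point of $F$ under their assumptions.

**Assumption 1.** Each $\ell(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth on $\mathbf R^d$. The conjugate $f^*$ is $M$-smooth. The initial point satisfies $F(x_0)-\inf F\le\Delta$.

**Assumption 2.** There are $\sigma,\delta>0$ such that $\mathrm{Var}_\xi\,\ell(x;\xi)\le\sigma^2$ for all $x$ and $\mathrm{Var}_\xi\,c(\zeta,\xi)\le\delta^2$ for all $\zeta$.

They also assume $\mathrm{Var}_\zeta\,c(\zeta,\xi)\le\delta^2$. Our upper bounds do not need this condition, and our hard instances satisfy it.

We take $f$ to be finite near $1$. Otherwise $\mathbb P\otimes\nu$ is the only coupling of finite divergence and the adversary has no choice. Subtracting a multiple of $r-1$ from $f(r)$ leaves $F$ unchanged, so we normalize $f^*(0)=0$ and $(f^*)'(0)=1$. Finiteness near $1$ gives constants $a_f,b_f>0$ with $(f^*)'(a_f)\ge1+b_f$ and $(f^*)'(-a_f)\le1-b_f$. For the $\chi^2$ divergence $f(r)=(r-1)^2/(2M)$, one can take $a_f=1/M$ and $b_f=1$. Set

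$$m=\frac M{\lambda\beta},\qquad s=\frac{M\delta}{\beta},\qquad S=\sigma+\lambda\delta,\qquad R=\frac{\lambda\beta a_f+S+mS^2/b_f}{\lambda\delta},\qquad\Lambda=\log(3R).$$

Then $R,\Lambda\ge1$, and none of these constants depends on $\varepsilon$ or $d$.

### 4.2 Worst-Case Distributions

The function $\varphi(y)=(f^*)'(y/(\lambda\beta))$ is nonnegative, nondecreasing and $m$-Lipschitz. Let $\mathcal G$ be the set of all $g\in L^2(\nu)$ with variance at most $\sigma^2$. For $g\in\mathcal G$, define

$$w_g(\zeta,\xi)=\varphi\big(g(\xi)-\lambda c(\zeta,\xi)-\eta\big),\quad\text{where $\eta$ solves }\ \mathbb E_\xi w_g(\zeta,\xi)=1.\tag{2}$$

The worst-case distribution for the loss $g$ has $\nu$-density $q_g=\mathbb E_{\zeta\sim\mathbb P}\,w_g(\zeta,\cdot)$. The next lemma collects its basic properties (see Appendix A). Part (c) is the gradient formula of Jin et al. (2021).

**Lemma 1 (Worst-case density).** Let Assumptions 1 and 2 hold. For $g,g'\in\mathcal G$, write $Z=g-\lambda c(\zeta,\cdot)$ and $Z'=g'-\lambda c(\zeta',\cdot)$.

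(a) Equation (2) has a solution with $|\eta-\mathbb E_\xi Z|\le\lambda\delta R$. All solutions give the same $w_g(\zeta,\cdot)$ almost everywhere.

(b) For every constant $a$, $\|w_g(\zeta,\cdot)-w_{g'}(\zeta',\cdot)\|_1\le2m\|Z-Z'-a\|_1$.

(c) $\nabla F(x)=\mathbb E_\xi[q_{\ell(x;\cdot)}(\xi)\nabla\ell(x;\xi)]$.

## 5 Solving the Dual Problem from Few Nominal Samples

Draw $\zeta_1,\dots,\zeta_n$ independently from $\mathbb P$. Define $F_n$ and $\hat q_g$ by replacing $\mathbb P$ with their empirical distribution, and put

$$\mathcal E_n=\sup_{g\in\mathcal G}\|q_g-\hat q_g\|_1 .$$

The class $\mathcal G$ is in general not totally bounded, even modulo constants. Nevertheless, $\mathcal E_n$ decays at the parametric rate (see Appendix B).

**Theorem 2 (Uniform convergence of worst-case distributions).** Suppose that $f^*$ is $M$-smooth and that $\mathrm{Var}_\xi\,c(\zeta,\xi)\le\delta^2$ for all $\zeta$. Then

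$$(\mathbb E\,\mathcal E_n^2)^{1/2}\le\frac{Cs\Lambda^{3/2}}{\sqrt n}.$$

Moreover, $\mathcal E_n\le s\big(C\Lambda^{3/2}+\sqrt{8\log(1/p)}\big)/\sqrt n$ with probability at least $1-p$.

**Corollary 3 (Gradient approximation error).** Under Assumptions 1 and 2,

$$\sup_{x\in\mathbf R^d}\|\nabla F(x)-\nabla F_n(x)\|\le G\mathcal E_n .$$

Even if $\ell$ is only $G$-Lipschitz and not differentiable, $F-F_n$ is $G\mathcal E_n$-Lipschitz.

Thus any solver may reuse the same $\mathcal O(\varepsilon^{-2})$ data points indefinitely. Its stationarity guarantee for $F_n$ transfers to $F$.

**Remark (Technical Novelty).** For a fixed $\xi$, the loss enters (2) through the single number $g(\xi)$ and through the multiplier $\eta$. If the multipliers were fixed, we could move the supremum over $g$ inside $\mathbb E_\xi$, where it becomes one-dimensional. However, the $n$ multipliers depend on all of $g$, and they can be unstable without strong convexity. We avoid estimating them. We compare two losses through entire curves indexed by $\eta$, and embed these curves linearly in a Hilbert space. Linearity again lets us move the supremum inside $\mathbb E_\xi$.

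**Remark (Sharpness).** The factor $s/\sqrt n$ cannot be improved. Take the $\chi^2$ divergence, let $\mathbb P=\nu$ be uniform on $k\ge\max\{2,s^2\}$ points, and let $c=\delta\sqrt k\,\mathbf 1\{\zeta\ne\xi\}$. For $g=0$ we have $w_0=1+s\sqrt k(\mathbf 1\{\zeta=\xi\}-1/k)$. The central limit theorem gives $\sqrt n\,\mathbb E\|q_0-\hat q_0\|_1\to s\sqrt{2(1-1/k)/\pi}$.

**Remark (Common reference measure).** Theorem 2 uses the fact that $\nu$ does not depend on $\zeta$, as in (1) and in the theorems of Yang et al. (2025). It does not cover references centered at each data point, which their experiments use.

## 6 Algorithm Design and Convergence Analysis

### 6.1 Joint Variance-Reduced SGD and Its Convergence

We keep one dual variable $\eta_j=Gy_j$ for each stored data point. For $v=(x,y)\in\mathbf R^d\times\mathbf R^n$, define

$$\mathcal L(v)=\frac1n\sum_{j}\mathcal L_{\zeta_j}(x,Gy_j),\qquad\|v\|^2=\|x\|^2+\frac1n\sum_jy_j^2 .$$

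Gradients and norms on this space, including its $y$-block, refer to this inner product. Let $w_j=\varphi(\ell(x;\xi)-\lambda c(\zeta_j,\xi)-Gy_j)$ and $\bar w=\frac1n\sum_jw_j$. Then

$$\nabla\mathcal L(v;\xi)=\big(\bar w\,\nabla\ell(x;\xi),\ G(1-w_j)_{j\le n}\big)\tag{3}$$

is unbiased for $\nabla\mathcal L(v)$. One evaluation of $\ell$ and $\nabla\ell$ serves all $n$ dual variables. Put

$$\kappa=1+mS,\qquad K=L+mG^2,\qquad\bar L=L\kappa+2mG^2,\qquad\Delta_0=\Delta+2mS^2 .$$

The following bounds do not involve $n$ (see Appendix C).

**Lemma 4 (Properties of the joint objective).** Let Assumptions 1 and 2 hold, and write $\mu=\|\nabla_y\mathcal L(v)\|/G$. For all $v=(x,y)$ and $v'=(x',y')$:

(a) $\|\nabla F_n(x)-\nabla_x\mathcal L(v)\|\le G\mu$.

(b) $\mathbb E_\xi\|\nabla\mathcal L(v;\xi)-\nabla\mathcal L(v)\|^2\le3G^2\kappa^2+2G^2\mu^2$.

(c) $(\mathbb E_\xi\|\nabla\mathcal L(v';\xi)-\nabla\mathcal L(v;\xi)\|^2)^{1/2}\le\bar L\|v'-v\|+L\mu\|x'-x\|$.

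(d) $\mathcal L(v')\le\mathcal L(v)+\langle\nabla\mathcal L(v),v'-v\rangle+K\|v'-v\|^2+\frac{L\mu}2\|x'-x\|^2$.

**Algorithm 1 (Joint variance-reduced SGD).**

*Input:* $x_0$; data size $n$; iteration count $T$; epoch length $I$; batch sizes $B,b$; step size $\gamma$.

1. Draw and store $\zeta_1,\dots,\zeta_n\sim\mathbb P$. Draw $\xi'\sim\nu$ and set $y_{0,j}=(\ell(x_0;\xi')-\lambda c(\zeta_j,\xi'))/G$.
2. For $t=0,\dots,T-1$:
   - If $I$ divides $t$, draw $B$ fresh samples from $\nu$ and set $u_t=\frac1B\sum_i\nabla\mathcal L(v_t;\xi_i)$.
   - Otherwise, draw $b$ fresh samples and set $u_t=u_{t-1}+\frac1b\sum_i[\nabla\mathcal L(v_t;\xi_i)-\nabla\mathcal L(v_{t-1};\xi_i)]$.
   - Obtain $\bar u_t$ by projecting the $x$-block of $u_t$ onto the centered ball of radius $G$. Set $v_{t+1}=v_t-\gamma\bar u_t$.

*Output:* $x_{\tilde t}$, with $\tilde t$ uniform on $\{0,\dots,T-1\}$.

Our main result is the following (see Appendix D).

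**Theorem 5 (Convergence of Algorithm 1).** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le G$. For a sufficiently large universal $C_0$, choose $\gamma=1/(8K)$ and

$$n=\Big\lceil\frac{C_0G^2s^2\Lambda^3}{\varepsilon^2}\Big\rceil,\quad T=\Big\lceil\frac{1280K\Delta_0}{\varepsilon^2}\Big\rceil,\quad B=\Big\lceil\frac{1700G^2\kappa^2}{\varepsilon^2}\Big\rceil,\quad I=\Big\lceil\frac{K\sqrt B}{\bar L}\Big\rceil,\quad b=\Big\lceil\frac{I\bar L^2}{K^2}\Big\rceil.$$

Then $\mathbb E\|\nabla F(x_{\tilde t})\|^2\le\varepsilon^2$. The algorithm uses $n=\mathcal O(\varepsilon^{-2})$ nominal samples and

$$\mathcal O\big(\Delta_0\bar LG\kappa\,\varepsilon^{-3}+G^2\kappa^2\varepsilon^{-2}\big)\tag{4}$$

reference samples. It evaluates $\ell$ and $\nabla\ell$ at no more than two points per reference sample.

Each reference sample also requires $\mathcal O(n)$ evaluations of $c$ and $\varphi$, which do not involve the model. These total $\mathcal O(\varepsilon^{-5})$, against $\mathcal O(\varepsilon^{-8})$ for nested SGD. We do not claim that this count is optimal.

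### 6.2 Lower Bounds

Call an algorithm *one-pass* if it accesses the loss in rounds of the following form. It chooses at most $k$ points, a fresh $\xi\sim\nu$ is drawn, and it observes $\xi$ together with $\ell(\cdot;\xi)$ and $\nabla\ell(\cdot;\xi)$ at those points. Here $k$ is any finite number independent of $d$. This is the multi-point model of Arjevani et al. (2023), and it contains both nested SGD and Algorithm 1.

**Theorem 6 (Optimality).** Fix positive $G,L,M,\lambda,\beta,\sigma,\delta,\Delta$, and let $f(r)=(r-1)^2/(2M)$. Let $\varepsilon$ be sufficiently small in terms of these constants. Consider a randomized algorithm, with fixed sample budgets independent of $d$, that returns an $\varepsilon$-stationary point on every instance satisfying Assumptions 1 and 2.

(a) Even if it knows $\ell$, $c$ and $\nu$, it needs at least $c_0\min\{G^2,L\sigma,L/m\}\min\{s^2,1\}\,\varepsilon^{-2}$ nominal samples.

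(b) If it is one-pass, then even if it knows $\mathbb P$, it needs at least $c_0\Delta LGs^2\varepsilon^{-3}$ reference samples.

The proof is in Appendix E. In some regimes the bounds also match in the other parameters. If $s\le1$ and $L\ge G^2\max\{m,1/\sigma\}$, part (a) matches $n$ up to $C\Lambda^3$. If $s\ge1$, $\sigma\le\lambda\delta$, $G^2\le L\lambda\delta$ and $\Delta\ge mS^2$, part (b) matches the leading term of (4) up to a universal constant.

### 6.3 Proof Sketch of Theorem 5

By Corollary 3 and Lemma 4(a), it suffices to control the gradient of $\mathcal L$. Its smoothness and noise grow with the dual residual $\mu$. The projection keeps each $x$-step below $\gamma G$, so the terms containing $\mu$ are at most quadratic in the step and the estimation error. The $y$-step is not projected, and its quadratic decrease absorbs these terms. The usual SPIDER recursion then closes.

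## 7 Conclusion

Nonconvex generalized Sinkhorn DRO requires $\Theta(\varepsilon^{-2})$ nominal samples and, in the one-pass model, $\Theta(\varepsilon^{-3})$ reference samples. One algorithm attains both bounds. We have not determined the optimal number of cost evaluations, or the optimal dependence of the nominal sample size on $s$ when $s>1$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- P. Bartlett, S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
- J. Birrell, X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
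- Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854, 2023.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. *NeurIPS*, 2018.
- A. González-Sanz, S. Eckstein, M. Nutz. Sparse regularized optimal transport without curse of dimensionality. arXiv:2505.04721, 2025.
- L. He, S. Kasiviswanathan. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.
- Y. Hu, S. Zhang, X. Chen, N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.
- Y. Hu, J. Wang, Y. Xie, A. Krause, D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.
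- J. Jin, B. Zhang, H. Wang, L. Wang. Non-convex distributionally robust optimization: non-asymptotic analysis. arXiv:2110.12459, 2021.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: a novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- A. Reisizadeh, H. Li, S. Das, A. Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv:2303.00883, 2023.
- P. Rigollet, A. Stromme. On the sample complexity of entropic optimal transport. *Ann. Statist.*, 2025.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- J. Wang. Iterative sampling methods for Sinkhorn distributionally robust optimization. arXiv:2512.12550, 2025.
- J. Wang, R. Gao, Y. Xie. Sinkhorn distributionally robust optimization. arXiv:2109.11926, 2021.
- J. Wang, R. Gao, Y. Xie. Regularization for adversarial robust learning. arXiv:2408.09672, 2024.
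- J. Yang, Y. Zhang. General divergence regularized optimal transport: sample complexity and central limit theorems. arXiv:2510.02489, 2025.
- Y. Yang, Y. Zhou, Z. Lu. Nested stochastic algorithm for generalized Sinkhorn distance-regularized distributionally robust optimization. arXiv:2503.22923, 2025.

## Appendix A. Proofs of Lemma 1 and Corollary 3

**Part (a).** Adding a constant to $Z$ only shifts $\eta$, so assume $\mathbb E_\xi Z=0$. Then $\mathbb E_\xi Z^2\le S^2$. Let $t=\lambda\delta R$. By Cantelli's inequality, $Z\le S$ with probability at least $1/2$, and on this event $\varphi(Z-t)\le1-b_f$. Everywhere, $\varphi(Z-t)-1\le m(Z-t)_+\le mZ^2/(4t)$. Hence

$$\mathbb E_\xi\varphi(Z-t)-1\le\frac{mS^2}{4t}-\frac{b_f}2<0 .$$

Symmetrically, $\mathbb E_\xi\varphi(Z+t)>1$, so continuity gives a solution in $[-t,t]$. Because $\varphi$ is monotone,

$$\|\varphi(Z-\eta)-\varphi(Z-\eta')\|_1=|\mathbb E_\xi\varphi(Z-\eta)-\mathbb E_\xi\varphi(Z-\eta')|\quad\text{for all }\eta,\eta'.\tag{5}$$

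This shows that the density is unique.

**Part (b).** We may take $a=0$. Let $\eta,\eta'$ solve (2) for $Z,Z'$. By (5),

$$\|\varphi(Z'-\eta)-\varphi(Z'-\eta')\|_1=|\mathbb E_\xi\varphi(Z'-\eta)-\mathbb E_\xi\varphi(Z-\eta)|\le m\|Z-Z'\|_1.$$

Also $\|\varphi(Z-\eta)-\varphi(Z'-\eta)\|_1\le m\|Z-Z'\|_1$. Adding the two bounds proves (b).

**Part (c).** Let $\Psi_\zeta[g]$ be the inner minimum in (1) with loss $g$. Equation (2) is its optimality condition. We have

$$0\le\Psi_\zeta[g']-\Psi_\zeta[g]-\mathbb E_\xi[w_g(\zeta,\cdot)(g'-g)]\le\tfrac m2\mathbb E_\xi(g'-g)^2.\tag{6}$$

The left inequality follows from the tangent inequality for $f^*$ and $\mathbb E_\xi w_g=1$. The right one follows by using the multiplier of $g$ for $g'$ and applying smoothness. Now take $g=\ell(x;\cdot)$ and $g'=\ell(x';\cdot)$. Then $\Psi_\zeta[g']-\Psi_\zeta[g]$ differs from $\langle\mathbb E_\xi[w_g\nabla\ell(x;\xi)],x'-x\rangle$ by at most $\frac12(L+mG^2)\|x'-x\|^2$. Averaging over $\zeta$ proves (c).

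**Corollary 3.** The segment $g_t=(1-t)g+tg'$ lies in $\mathcal G$. Integrating the derivative supplied by (6) gives

$$(F-F_n)(x')-(F-F_n)(x)=\int_0^1\mathbb E_\xi[(q_{g_t}-\hat q_{g_t})(g'-g)]\,dt .$$

The right side is at most $G\mathcal E_n\|x'-x\|$ in absolute value. This proves both claims. ∎

## Appendix B. Proof of Theorem 2

We use four standard facts (Boucheron et al., 2013; Vershynin, 2018).

- **Symmetrization.** For a finite class of bounded functions $A$ and independent standard normals $\gamma_j$, $\mathbb E\sup_A(\mathbb E_{\mathbb P}A-\frac1n\sum_jA(\zeta_j))\le\frac Cn\mathbb E\sup_A\sum_j\gamma_jA(\zeta_j)$.
- **Sudakov–Fernique.** If the increments of one centered Gaussian process are dominated in $L^2$ by those of another, its expected supremum is no larger.
- **Dudley's bound with Gaussian concentration.** Let $Y$ be a continuous centered Gaussian process on a subset of a unit cube in $\mathbf R^3$. If $\|Y(\omega)\|_{L^2}\le\Sigma$ and $\|Y(\omega)-Y(\omega')\|_{L^2}\le\Sigma\|\omega-\omega'\|_\infty^{1/8}$, then $\Pr(\sup|Y|>C\Sigma(1+r))\le e^{-r^2}$ for all $r\ge0$.
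- **Bounded differences.** Suppose a function of $n$ independent variables changes by at most $a$ when one variable changes. Then its variance is at most $na^2/2$, and it exceeds its mean by $r$ with probability at most $e^{-2r^2/(na^2)}$.

**Step 1: Normalization.** Put

$$h=\frac{g-\mathbb E_\xi g}{\lambda\delta},\qquad z_\zeta=\frac{c(\zeta,\cdot)-\mathbb E_\xi c(\zeta,\xi)}\delta,\qquad\psi(y)=\frac{\varphi(\lambda\delta y)-1}s .$$

Then $\mathbb E_\xi h^2\le R^2$, $\mathbb E_\xi z_\zeta^2\le1$, and $\psi$ is nondecreasing and $1$-Lipschitz. By Lemma 1(a),

$$w_g(\zeta,\cdot)=1+s\psi(h-z_\zeta-t_\zeta),$$

where $t_\zeta=t_\zeta(h)$ is the smallest zero of $t\mapsto\mathbb E_\xi\psi(h-z_\zeta-t)$ in $[-R,R]$.

The set $\{t\in[-R,R]:|\mathbb E_\xi\psi(h-t)|\le1\}$ is an interval $[t_-(h),t_+(h)]$. It contains every $t_\zeta$, because $\|z_\zeta\|_1\le1$.

Let $\mathcal W$ be the set of triples $\omega=(a,t_-,t_+)$ with $a\in\mathbf R$ and $-R\le t_-\le t_+\le R$. Writing $\Pi$ for projection onto an interval, define for $t\in[-R,R]$ and $z\in\mathbf R$

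$$\Phi_{\omega,z}(t)=\psi\big(a-z-\Pi_{[t_-,t_+]}t\big)-\psi(a-t_+),\qquad V(\omega)=\psi(a-t_-)-\psi(a-t_+)\in[0,2R].$$

The function $\Phi_{\omega,z}$ is nonincreasing and $1$-Lipschitz. Its supremum norm and its total variation are at most $V(\omega)+|z|$. Both $\Phi_{\omega,z}(t)$ and $V(\omega)$ are $4$-Lipschitz in $\omega$ for $\|\cdot\|_\infty$. With $\omega_h(\xi)=(h(\xi),t_-(h),t_+(h))$, the definition of $t_\pm(h)$ gives

$$\mathbb E_\xi V(\omega_h(\xi))\le2.\tag{7}$$

**Step 2: Replacing multipliers by curves.** For $\theta=(h,u)$ with measurable $u:\Omega\to[-1,1]$, let $\theta^\circ=(h,1)$ and

$$D_{\theta,\zeta}(t)=\mathbb E_\xi\big[u(\xi)\Phi_{\omega_h(\xi),z_\zeta(\xi)}(t)\big],\qquad A_\theta(\zeta)=D_{\theta,\zeta}(t_\zeta),\qquad k_h=\mathbb E_\xi\psi(h-t_+(h)).$$

Then $|A_\theta|\le3$ and $|k_h|\le1$. The quantity $\mathbb E_\xi[uw_g(\zeta,\cdot)]-sA_\theta(\zeta)$ does not depend on $\zeta$. Therefore

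$$\mathcal E_n=s\sup_\theta\Big(\mathbb E_{\mathbb P}A_\theta-\frac1n\sum_jA_\theta(\zeta_j)\Big).\tag{8}$$

By Lemma 1(b) and separability of $L^1(\nu)$, a countable set of indices suffices in (8). By monotone convergence, we may then work with a finite set. We enlarge it to contain $\theta^\circ$ whenever it contains $\theta$.

Monotonicity of $\Phi$ gives $|D_{\theta,\zeta}(t)-D_{\theta,\zeta}(t')|\le|D_{\theta^\circ,\zeta}(t)-D_{\theta^\circ,\zeta}(t')|$. The definition of $t_\zeta$ gives $D_{\theta^\circ,\zeta}(t_\zeta)=-k_h$. Take $\theta'=(h',u')$, $t=t_\zeta(h)$ and $t'=t_\zeta(h')$. Suppressing $\zeta$, we obtain

$$\begin{aligned}|A_\theta-A_{\theta'}|&\le|D_\theta(t)-D_{\theta'}(t)|+|D_{\theta'^\circ}(t)-D_{\theta'^\circ}(t')|\\&\le\|D_\theta-D_{\theta'}\|_\infty+\|D_{\theta^\circ}-D_{\theta'^\circ}\|_\infty+|k_h-k_{h'}|.\end{aligned}\tag{9}$$

**Step 3: A Hilbert embedding.** For $i\ge1$, split $[-R,R]$ into $2^i$ intervals of length $l_i=2R2^{-i}$. For a Lipschitz function $D$, let $\Delta_iD\in\mathbf R^{2^i}$ list its increments over these intervals. Put $p_i=\min\{1,\sqrt{l_i}\}$, so that $\sum_ip_i\le C\Lambda$. Define the linear map

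$$JD=\big(D(-R),\ p_1^{-1/2}\Delta_1D,\ p_2^{-1/2}\Delta_2D,\dots\big)\in\ell_2 .$$

For dyadic $t<R$, the difference $D(t)-D(-R)$ is a sum of at most one increment from each level. Continuity and Cauchy–Schwarz give

$$\|D\|_\infty\le|D(-R)|+\sum_i\|\Delta_iD\|\le C\sqrt\Lambda\,\|JD\|.\tag{10}$$

Now let $D$ be $1$-Lipschitz with $\|D\|_\infty\le e$ and total variation at most $W$. Bounding each sum of squared increments by the largest increment times $W$ gives

$$\|JD\|^2\le e^2+W\sum_i\min\{2e,l_i\}/p_i.\tag{11}$$

At most $C\Lambda$ levels have $l_i\ge1$, and $\sum_{l_i<1}l_i^{1/4}\le C$.

Set $W_0=1+V(\omega)+|z|$. Apply (11) first to $\Phi_{\omega,z}$, with $e=W=W_0$. Next apply it to $\Phi_{\omega,z}-\Phi_{\omega',z}$, where $r=\|\omega-\omega'\|_\infty\le1$. This difference is $1$-Lipschitz because both functions are nonincreasing, and we may take $e=4r$ and $W=6W_0$. On levels with $l_i<1$, use $\min\{8r,l_i\}\le(8r)^{1/4}l_i^{3/4}$. The two results are

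$$\|J\Phi_{\omega,z}\|\le C\sqrt\Lambda\,W_0,\qquad\|J(\Phi_{\omega,z}-\Phi_{\omega',z})\|\le C\sqrt\Lambda\,W_0\,r^{1/8}.\tag{12}$$

**Step 4: Gaussian comparison.** Condition on $\zeta_1,\dots,\zeta_n$. Let $X_j,X_j'$ be independent standard Gaussian sequences, and let $\gamma_0$ be a further independent standard normal. By (9) and (10), the increments of $\sum_j\gamma_jA_\theta(\zeta_j)$ are dominated in $L^2$ by those of

$$C\sqrt\Lambda\sum_j\big(\langle X_j,JD_{\theta,\zeta_j}\rangle+\langle X_j',JD_{\theta^\circ,\zeta_j}\rangle\big)+C\sqrt n\,\gamma_0k_h .$$

Sudakov–Fernique yields

$$\mathbb E\sup_\theta\sum_j\gamma_jA_\theta(\zeta_j)\le C\sqrt\Lambda\,\Xi+C\sqrt n,\qquad\Xi=\mathbb E\sup_\theta\sum_j\langle X_j,JD_{\theta,\zeta_j}\rangle.\tag{13}$$

The pairings are $L^2$ limits of partial sums, and the index set is finite. It therefore suffices to bound $\Xi$ uniformly over truncations of $J$ to finitely many coordinates. For a truncation, linearity gives

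$$\sum_j\langle X_j,JD_{\theta,\zeta_j}\rangle=\mathbb E_\xi\big[u(\xi)Y_\xi(\omega_h(\xi))\big],\qquad Y_\xi(\omega)=\sum_j\langle X_j,J\Phi_{\omega,z_{\zeta_j}(\xi)}\rangle.\tag{14}$$

For each $\xi$, $Y_\xi$ is a continuous Gaussian process in only three parameters.

**Step 5: Bounding this process.** Let $\bar z(\xi)=1+(\frac1n\sum_jz_{\zeta_j}(\xi)^2)^{1/2}$, so that $\mathbb E_\xi\bar z^2\le4$. Fix $\xi$ and partition $\mathcal W$ into cells $Q$ by unit lattice cubes. Let $a_Q$ be the integer part of the first coordinate on $Q$, and let $V_Q=\inf_QV$. At most $CR^2$ cells share a value of $a_Q$.

On $Q$ we have $V\le V_Q+4$. By (12), Dudley's bound applies with $\Sigma_Q=C\sqrt{n\Lambda}(V_Q+\bar z)$. Set $r_Q=2\sqrt{\log(2R+|a_Q|)}$ and

$$N(\xi)=\sum_Q\Big(\sup_Q|Y_\xi|-C\Sigma_Q(1+r_Q)\Big)_+ .$$

Integrate the Gaussian tail and use $V_Q+\bar z\le3R\bar z$ to get

$$\mathbb E_XN(\xi)\le C\sqrt{n\Lambda}\,\bar z\,R^3\sum_{a\in\mathbb Z}(2R+|a|)^{-4}\le C\sqrt{n\Lambda}\,\bar z .$$

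For $\omega=(a,t_-,t_+)\in Q$, we have $1+r_Q\le C\sqrt{\log(3R+|a|)}\le C(\sqrt\Lambda+|a|/R^2)$. Hence, simultaneously for all $\omega\in\mathcal W$,

$$|Y_\xi(\omega)|\le C\sqrt{n\Lambda}\,\big(V(\omega)+\bar z(\xi)\big)\big(\sqrt\Lambda+|a|/R^2\big)+N(\xi).$$

Substitute $\omega=\omega_h(\xi)$ and integrate over $\xi$. By (7), $\mathbb E_\xi[V+\bar z]\le4$. Since $V\le2R$ and $\mathbb E_\xi h^2\le R^2$, we also have $\mathbb E_\xi[(V+\bar z)|h|]\le4R^2$. Thus (14) is at most $C\Lambda\sqrt n+\mathbb E_\xi N(\xi)$ for every $\theta$, and $\Xi\le C\Lambda\sqrt n$. Combining this with (8), symmetrization and (13) gives

$$\mathbb E\,\mathcal E_n\le Cs\Lambda^{3/2}/\sqrt n .$$

**Step 6: Concentration.** By Lemma 1(b), $\|w_g(\zeta,\cdot)-w_g(\zeta',\cdot)\|_1\le2s\|z_\zeta-z_{\zeta'}\|_1\le4s$. Changing one data point therefore changes $\mathcal E_n$ by at most $4s/n$. The bounded differences inequalities give both claims. ∎

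## Appendix C. Proof of Lemma 4

Write $w=(w_j)_j$, with $\|w\|^2=\frac1n\sum_jw_j^2$. Then $\mu=\|\mathbb E_\xi w-1\|$ and $\mathrm{Var}_\xi w_j\le m^2S^2$. Consequently,

$$\mathbb E_\xi\bar w\le1+\mu,\qquad(\mathbb E_\xi\bar w^2)^{1/2}\le(\mathbb E_\xi\|w\|^2)^{1/2}\le\kappa+\mu.\tag{15}$$

**(a)** Apply Lemma 1(c) to $F_n$ and use (5). The left side is at most $\frac Gn\sum_j|\mathbb E_\xi w_j-1|\le G\mu$.

**(b)** The $x$-block of (3) has variance at most $G^2(\kappa+\mu)^2$. The $y$-block has variance at most $G^2m^2S^2\le G^2\kappa^2$.

**(c)** Let primes denote evaluation at $v'$. We have $\|w'-w\|\le\sqrt2\,mG\|v'-v\|$. The difference of the stochastic gradients is

$$\big((\bar w'-\bar w)\nabla\ell',\ G(w-w')\big)+\big(\bar w(\nabla\ell'-\nabla\ell),\ 0\big).$$

Its norm is at most $2mG^2\|v'-v\|+L\bar w\|x'-x\|$. Now apply (15).

**(d)** Put $r_j=\ell'-\ell-G(y_j'-y_j)$. Smoothness of $f^*$ gives

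$$\mathcal L(v')-\mathcal L(v)\le\frac1n\sum_j\mathbb E_\xi\big[G(y_j'-y_j)+w_jr_j+\tfrac m2r_j^2\big].$$

We have $w_j\ge0$, $\ell'-\ell\le\langle\nabla\ell,x'-x\rangle+\frac L2\|x'-x\|^2$, and $\frac1n\sum_jr_j^2\le2G^2\|v'-v\|^2$. Together with (15), these prove (d). ∎

## Appendix D. Proof of Theorem 5

Condition on the nominal samples. All iterates and estimators have finite second moments. This follows by induction from (3), because $\varphi$ is Lipschitz.

**Initial gap.** Let $\bar\ell(x)=\mathbb E_\xi\ell(x;\xi)$. Our normalization gives $y\le\lambda\beta f^*(y/(\lambda\beta))\le y+my^2/2$. With $Z=\ell(x;\cdot)-\lambda c(\zeta,\cdot)$, it follows that

$$\mathbb E_\xi Z\le\mathcal L_\zeta(x,\eta)\le\mathbb E_\xi Z+\tfrac m2\mathbb E_\xi(Z-\eta)^2.\tag{16}$$

Minimizing over $\eta$ shows that $F-\bar\ell$ takes values in an interval of length $mS^2/2$. Hence $\bar\ell(x_0)-\inf\bar\ell\le\Delta+mS^2/2$. Each initial multiplier is an independent copy of the corresponding $Z$, so at $v_0$ the last term of (16) has expectation at most $mS^2$. Therefore

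$$\mathbb E\mathcal L(v_0)-\inf\mathcal L\le\bar\ell(x_0)-\inf\bar\ell+mS^2\le\Delta_0 .$$

**Descent.** Let $e_t=u_t-\nabla\mathcal L(v_t)$, and let $\mu_t$ be the value of $\mu$ at $v_t$. The definition of $\bar u_t$ implies

$$\langle u_t,\bar u_t\rangle\ge\|\bar u_t\|^2,\qquad\|x_{t+1}-x_t\|\le\gamma G,\qquad G\mu_t\le\|\bar u_t\|+\|e_t\|.\tag{17}$$

Using Lemma 4(d) and $\gamma L\le\gamma K=1/8$,

$$\frac{\mathcal L(v_{t+1})-\mathcal L(v_t)}\gamma\le-\frac{13}{16}\|\bar u_t\|^2+\frac{17}{16}\|\bar u_t\|\|e_t\|\le-\frac12\|\bar u_t\|^2+\|e_t\|^2 .$$

Set $U=\sum_{t<T}\mathbb E\|\bar u_t\|^2$ and $E=\sum_{t<T}\mathbb E\|e_t\|^2$. Summing over $t$ gives

$$U/2\le\Delta_0/\gamma+E.\tag{18}$$

**Estimation error.** Let $a_t=\mathbb E\|\bar u_t\|^2+\mathbb E\|e_t\|^2$. At the start of an epoch, Lemma 4(b) and (17) give

$$\mathbb E\|e_t\|^2\le(3G^2\kappa^2+4a_t)/B .$$

Within an epoch, $e_{t+1}-e_t$ is conditionally centered. By Lemma 4(c), (17) and $L\le\bar L$,

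$$\mathbb E\|e_{t+1}\|^2\le\mathbb E\|e_t\|^2+\frac{\gamma^2\bar L^2}b\mathbb E(2\|\bar u_t\|+\|e_t\|)^2\le\mathbb E\|e_t\|^2+\frac{5\gamma^2\bar L^2}ba_t .$$

Each $a_t$ affects at most $I$ errors. Since $B\ge1700$ and $K\le\bar L$, we have $I\le\sqrt B+1\le B/40$. Writing $N=TG^2\kappa^2/B$, we obtain

$$E\le3N+\Big(\frac{4I}B+\frac{5I\gamma^2\bar L^2}b\Big)(U+E)\le3N+\frac{U+E}5,$$

because $1/10+5/64<1/5$. Thus $E\le15N/4+U/4$. Combining this with (18) gives $U\le4\Delta_0/\gamma+15N$, and then

$$U+E\le40K\Delta_0+22.5N.$$

**Stationarity.** By Lemma 1(c), $\|\nabla F_n\|\le G$. The projection therefore moves the $x$-block of $u_t$ no farther from $\nabla F_n(x_t)$. Using superscripts for blocks, Lemma 4(a) gives

$$\|\nabla F_n(x_t)\|\le\|\bar u_t^x\|+\|\nabla F_n(x_t)-u_t^x\|\le\|\bar u_t^x\|+\|e_t^x\|+\|\bar u_t^y\|+\|e_t^y\|.$$

Hence

$$\mathbb E\|\nabla F_n(x_{\tilde t})\|^2\le\frac{4(U+E)}T\le\frac{160K\Delta_0}T+\frac{90G^2\kappa^2}B\le\frac{\varepsilon^2}4 .$$

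Now remove the conditioning. For $C_0$ large enough, Theorem 2 gives $G(\mathbb E\mathcal E_n^2)^{1/2}\le\varepsilon/2$. Corollary 3 and the triangle inequality in $L^2$ yield $\mathbb E\|\nabla F(x_{\tilde t})\|^2\le\varepsilon^2$.

**Sample count.** Let $\tau=\bar L/K$. Then $1\le\tau\le2\kappa\le\sqrt B$, so $B/I\le\tau\sqrt B$ and $b\le3\tau\sqrt B$. The number of reference samples is at most

$$1+\lceil T/I\rceil B+Tb\le1+B+4T\tau\sqrt B,$$

which is of order (4). ∎

## Appendix E. Proof of Theorem 6

Take $x_0=0$ and write $Z=\ell(x;\cdot)-\lambda c(\zeta,\cdot)$. Here $\varphi(y)=(1+my)_+$. If $1+m(Z-\mathbb E_\xi Z)\ge0$, then $\eta=\mathbb E_\xi Z$ solves (2), and

$$\min_\eta\mathcal L_\zeta(x,\eta)=\mathbb E_\xi Z+\tfrac m2\mathrm{Var}_\xi Z.\tag{19}$$

### E.1 Nominal Samples

Let $G_0^2=\min\{G^2,L\sigma,L/m\}$, $r=G_0/L$ and $s_0=\min\{s,1/2\}$. Take $d=1$, $\Omega=\{\pm1\}$, uniform $\nu$, and $c(\zeta,\xi)=\frac{s_0}{m\lambda}(1-\zeta\xi)$. Let $\ell(x;\xi)=\ell_0(x)+\xi\ell_1(x)$, where

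$$\ell_0(x)=\tfrac{G_0r}2\log\cosh(x/r),\qquad\ell_1(x)=\tfrac{G_0r}2\tanh(x/r).$$

Both functions are $G_0/2$-Lipschitz and $L/2$-smooth, and $|\ell_1|\le\min\{\sigma/2,1/(2m)\}$. The variances of $c$ are at most $\delta^2$.

Let $\mathbb P_\pm$ have mean $\pm\vartheta$, where $\vartheta=8\varepsilon/(s_0G_0)\le1/2$. Since $m|Z-\mathbb E_\xi Z|=|m\ell_1+s_0\zeta|\le1$, equation (19) gives

$$F_\pm=\text{const}+\ell_0+\tfrac m2\ell_1^2\pm s_0\vartheta\ell_1 .$$

The initial gap is at most $s_0\vartheta\|\ell_1\|_\infty$, which is below $\Delta$ for small $\varepsilon$. Both $\ell_0'$ and $\ell_1\ell_1'$ have the sign of $x$. With $t=\tanh(x/r)$, it follows that for every $x$,

$$\max_\pm|F_\pm'(x)|\ge\tfrac{G_0}2\big(|t|+s_0\vartheta(1-t^2)\big)\ge\tfrac{G_0s_0\vartheta}2=4\varepsilon .$$

We have $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$. If $n\le1/(8\vartheta^2)$, Pinsker's inequality bounds the total variation distance between the two output laws by $1/2$. On one of the two instances, $|F'(\hat x)|\ge4\varepsilon$ then holds with probability at least $1/4$. This contradicts $\varepsilon$-stationarity, so $n>s_0^2G_0^2/(512\varepsilon^2)$. ∎

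### E.2 Reference Samples

The worst-case distribution can raise the mass of an event from $p$ to about $s\sqrt p$. We use such an event to hide the next link of a chain while keeping every loss Lipschitz and smooth.

**Step 1: The chain.** Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Put

$$a(t)=\Gamma(t/2),\qquad b(t)=4+2\arctan t,\qquad e(t)=\int_{-\infty}^{-t}\Gamma .$$

For $z\in\mathbf R^T$, with the convention $z_0=1$, define

$$H(z)=\sum_{i=1}^T\big[e(z_i)-a(z_{i-1})b(z_i)\big].$$

Then $H(0)-\inf H\le8T$ and $\|\nabla H\|\le C_1\sqrt T$ for some $C_1\ge1$. The Hessian is tridiagonal with bounded entries.

Suppose $z_T\le1$, and let $i\ge1$ be the first index with $z_i\le1$. Then $a(z_{i-1})=1$, so

$$\partial_iH(z)\le-\Gamma(-z_i)-b'(z_i)\le-1.\tag{20}$$

Split $H=H_0+H_1$, where

$$H_1(z)=-\sum_ia(z_{i-1})b(z_i)\Theta_i(z),\qquad\Theta_i(z)=1-\Gamma\Big(\sum_{j\ge i}\Gamma(|z_j|)\Big).$$

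On the support of $\Theta_i$, the inner sum is at most $1/2$. Since $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$, the gradient of that sum is bounded there. Its Hessian is diagonal and bounded. Thus the first two derivatives of $\Theta_i$ are bounded independently of $T$.

The $i$th term of $H_1$ is supported where $z_{i-1}\ge1/2$ and $|z_j|<1/2$ for all $j\ge i$. These supports are disjoint, so $H_1$ and its first two derivatives are bounded by a universal constant. The definitions also give the following property.

> **Locality.** On the open set where $|z_j|<1/4$ for all $j>l$, the function $H_0$ depends only on $z_1,\dots,z_l$, and $H_1$ depends only on $z_1,\dots,z_{l+1}$.

**Step 2: Rotation.** Let $U\in\mathbf R^{d\times T}$ have orthonormal columns $u_1,\dots,u_T$. Set

$$A=32C_1\sqrt T,\qquad\iota(x)=(1+\|x\|^2/A^2)^{-1/2},\qquad\rho(x)=\iota(x)x,\qquad z=U^\top\rho(x).$$

Define

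$$\hat H_0(x)=H_0(z)+\frac{A^2}{8\iota(x)},\qquad\hat H_1(x)=H_1(z),\qquad\hat H=\hat H_0+\hat H_1 .$$

We have $\|\rho\|\le A$ and $\iota^2=1-\|\rho\|^2/A^2$. The Jacobian of $\rho$ is $\iota(\mathrm{Id}-\rho\rho^\top/A^2)$, and its second derivative has norm at most $C/A$. The radial term in $\hat H_0$ has gradient $\rho/8$. Hence, for a universal $C_2$,

$$|\hat H_1|,\ \|\nabla\hat H_1\|,\ \|\nabla^2\hat H_1\|,\ \|\nabla^2\hat H_0\|\le C_2,\qquad\|\nabla\hat H_0\|\le C_2\sqrt T,\qquad\hat H(0)-\inf\hat H\le8T.$$

We claim that

$$z_T\le1\quad\Longrightarrow\quad\|\nabla\hat H(x)\|\ge1/2.\tag{21}$$

If $\|\rho\|\ge A/2$, then $\|\nabla\hat H\|\ge A/16-C_1\sqrt T\ge1$. Otherwise $\iota\ge\sqrt3/2$ and $|\langle z,\nabla H\rangle|\le A^2/64$. For the index $i$ in (20),

$$\langle u_i,\nabla\hat H\rangle=\iota\,\partial_iH+z_i\Big(\frac18-\frac{\iota\langle z,\nabla H\rangle}{A^2}\Big)\le-\frac{\sqrt3}2+\frac14<-\frac12,$$

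because the bracket lies in $[0,1/4]$ and $z_i\le1$. This proves (21).

**Step 3: The DRO instance.** Set $r=G/L$, $T=\lfloor\Delta/(128\varepsilon r)\rfloor$ and $\varpi=16C_2\varepsilon/G$. For small $\varepsilon$, choose $p\in(0,1/2)$ with $p+s\sqrt p(1-p)=\varpi$. Then $p\le4\varpi^2/s^2$.

Take $\Omega=\{0,1\}$, $\nu=\mathrm{Bernoulli}(p)$, $\mathbb P$ the point mass at $1$, and $c(\zeta,\xi)=\delta p^{-1/2}\mathbf 1\{\zeta\ne\xi\}$. Let $\ell(x;\xi)=\ell_0(x)+\xi\ell_1(x)$, where

$$\ell_0(x)=8\varepsilon r\hat H_0(x/r),\qquad\ell_1(x)=\frac{8\varepsilon r}\varpi\hat H_1(x/r).$$

In this step, $\mathcal O(\cdot)$ may depend on the fixed problem constants, but not on $x$, $d$ or $U$.

The function $\ell_1$ is $G/2$-Lipschitz, $L/2$-smooth, and bounded by $G^2/(2L)$. The function $\ell_0$ is $\mathcal O(\sqrt\varepsilon)$-Lipschitz and $\mathcal O(\varepsilon)$-smooth. Also $\mathrm{Var}_\xi\,\ell=\mathcal O(p)$ and $\mathrm{Var}_\xi\,c\le\delta^2$.

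The difference $Z(1)-Z(0)=\ell_1+\lambda\delta/\sqrt p$ is positive for small $\varepsilon$, and $Z(0)-\mathbb E_\xi Z=\mathcal O(\sqrt p)$. So (19) applies and gives

$$F(x)=\text{const}+8\varepsilon r\hat H(x/r)+\tfrac m2p(1-p)\ell_1(x)^2 .$$

The last term and its gradient are $\mathcal O(\varepsilon^2)$. For small $\varepsilon$, Assumptions 1 and 2 therefore hold. By (21), $\|\nabla F(x)\|\ge3\varepsilon$ whenever $\langle u_T,\rho(x/r)\rangle\le1$.

**Step 4: Hiding the last direction.** Suppose the algorithm uses $N\le T/(4p)$ rounds. Draw $U$ uniformly at random, and let $l_t=\xi_1+\dots+\xi_t$. Consider a simulated run in which round $t$ is answered with the columns $u_j$, $j>l_t$, replaced by zero. Treat the output as a query in round $N+1$.

A simulated query $x$ in round $t$ depends only on the algorithm's seed, the earlier draws, and the columns $u_j$ with $j\le l_{t-1}$. Conditional on these, each remaining column is uniform on the unit sphere of a subspace of dimension at least $d-T$. Markov's inequality gives, for $j>l_{t-1}$,

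$$\Pr\big(|\langle u_j,\rho(x/r)\rangle|\ge1/4\big)\le\frac{16A^2}{d-T}.$$

There are at most $T(Nk+1)$ such events. For large $d$, none occurs with probability at least $3/4$. In that case, locality and induction on $t$ show that the real and simulated runs coincide.

Also $\Pr(l_N\ge T)\le Np/T\le1/4$. With probability at least $1/2$, the real output therefore satisfies $|\langle u_T,\rho(\hat x/r)\rangle|<1/4$, and so $\|\nabla F(\hat x)\|\ge3\varepsilon$. Some fixed $U$ then has $\mathbb E\|\nabla F(\hat x)\|^2\ge9\varepsilon^2/2$, a contradiction. Hence

$$N>\frac T{4p}\ge\frac{c_0\Delta LGs^2}{\varepsilon^3}.\qquad∎$$
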